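# Autocorrelation times of affine invariant ensemble samplers with proportionally many walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the autocorrelation time of the side and stretch moves depends on the ensemble size, for Gaussian targets, when the dimension $d$ and the number of walkers $N$ grow in proportion. With serial updates, a finite ensemble slows the estimation of a mean by the factor $\operatorname{artanh}(\sqrt{d/N})/\sqrt{d/N}$. With parallel updates of two half-ensembles, the factor is the effective resistance of an explicit network, and lies between $1.429$ and $1.5$ at $N=2d$. The limits are exact for the Gibbs side move and the exactly integrated Hamiltonian side move. For the Metropolis moves we prove two-sided bounds whose ratio is a constant of a one-dimensional chain. We also show that only half of the squared jump distance of the stretch move contributes to decorrelating the mean.

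## 1. Introduction

Affine invariant ensemble samplers [9, 7] move each walker along directions supplied by the other walkers. They are commonly run with a small multiple of $d$ walkers. In this regime the ensemble covariance stays far from the target covariance, and it changes on the same time scale as the walkers it steers.

Chen [5] introduced the side move and its Hamiltonian variants, and computed their expected squared jump distance (ESJD) on Gaussian targets as $d\to\infty$. For the side and stretch moves this one-step quantity does not depend on $N$, and it does not account for the experiments in [5]. The usual diffusion heuristic converts an ESJD $J$ into an autocorrelation time $4d/J$. At $d=128$ this gives $688$ for the side move and $877$ for the stretch move. The measured values are $1000$ and $2044$.

This paper asks what the autocorrelation times actually are when $N$ is proportional to $d$. We find two effects that a single step does not reveal, and we compute both.

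### 1.1. This work

**1.1.1. The cost of a finite ensemble.** For the serial Hamiltonian side move with exact integration time $T\in(0,\pi)$, we prove that the integrated autocorrelation time of the ensemble mean, in sweeps, satisfies
$$
\frac{\tau}{d}\longrightarrow \frac{2}{1-\cos T}\cdot\frac{\operatorname{artanh}\sqrt\rho}{\sqrt\rho}\qquad\text{when } \frac dN\to\rho\in(0,1).
$$
The same function of $\rho$ governs the Metropolis side and stretch moves. For mixed second moments it is replaced by $-\log(1-\rho)/(2\rho)$. We also treat the parallel samplers, through a discounted autocorrelation time. Their factor is finite exactly when $\lim N/d>1$, even though neither half of the ensemble need span $\mathbb R^d$.

**1.1.2. Side move versus stretch move.** The clock that enters our bounds is $J/2$ for the side move and $J/4$ for the stretch move. The ESJD ratio $1.27$ found in [5] therefore corresponds to a ratio of clocks of $2.55$.

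### 1.2. Related work on the scaling of ensemble samplers

Optimal scaling theory for single chains goes back to [15]. For the stretch move, Huijser, Goodman and Brewer [11] study the limit $N\to\infty$ at fixed $d$, and a single move as $d\to\infty$. Moves along differences of walkers appear in adaptive direction sampling [8] and differential evolution [4]. Tan and Chen [17] prove geometric ergodicity for ensemble Langevin dynamics with finitely many walkers.

Besides [5], the closest work is that of Albert, Scheidegger and Kavetski [1]. Their Gaussian simulations support an approximate collapse of autocorrelation times after rescaling by the dimension and a move-specific clock. They find differential evolution faster than the stretch move on these targets, and their approximation deteriorates near the minimal ensemble size. We prove a collapse of this kind, and identify the clocks and the curve at every ratio $d/N$. To our knowledge these are the first limit theorems for the autocorrelations of these samplers with $N$ proportional to $d$.

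Our tools are the variational description of asymptotic variances [13], electrical networks [14], and polynomials indexed by graphs, as in [12]. The corrector used for the stretch move is a standard idea in homogenization. Treating two alternating kernels through a coupled pair of equations follows [2].

### 1.3. Organization

Section 2 defines the samplers. Section 3 states the results, Section 4 compares them with the experiments of [5], and Section 5 concludes. Appendices A–E contain the proofs.

## 2. Samplers and Autocorrelation Times

By affine invariance we take $\pi=\mathcal N(0,I_d)$. The ensemble $(x_1,\dots,x_N)$ is always stationary, with law $\pi^N$.

### 2.1. Serial and parallel schemes

Each walker $i$ has a set $\mathcal H_i$ of $n$ *helpers*.

- In the *serial* scheme there is one group, labelled $0$, and the helpers are the $n=N-1$ other walkers. Each step updates a uniformly chosen walker, and $N$ steps make a sweep.
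- In the *parallel* scheme there are two groups of size $n=N/2$, labelled $0$ and $1$, each helping the other. A sweep updates all of group $0$ and then all of group $1$.

We write $\bar c$ for the group that helps group $c$. Throughout, $d\to\infty$ and $d/n\to\rho\in(0,\infty)$.

### 2.2. Side-type moves and the stretch move

A *side-type move* picks distinct helpers $j,k$ uniformly and sets
$$
v=(x_j-x_k)/\sqrt2,\qquad \ell=|v|/\sqrt d .
$$
It updates the component $z=x_i\cdot v/|v|$ by a kernel $K_\ell$ that is reversible for $\mathcal N(0,1)$. There are three main examples.

- The *side move* of [5], with step size $\alpha d^{-1/2}$, is random walk Metropolis with increments $\mathcal N(0,2\alpha^2\ell^2)$.
- The *Hamiltonian side move* of [5], integrated exactly for time $T\in(0,\pi)$, is $z'=z\cos(\ell T)+\xi\sin(\ell T)$ with $\xi\sim\mathcal N(0,1)$.
- The *Gibbs side move* draws $z'\sim\mathcal N(0,1)$.

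Let $1-\gamma(\ell)$ be the $L^2$ norm of $K_\ell$ on functions of mean zero. We assume the following conditions, which Appendix A verifies for the three examples.

**(K1)** $\gamma(1)>0$, and $K_\ell\to K_1$ in operator norm as $\ell\to1$.

**(K2)** For some $C_0\ge1$ and all $0<\epsilon\le1\le r$, the set $\{\ell\le r:\gamma(\ell)<\epsilon\}$ has measure at most $C_0r^{C_0}\epsilon^{1/C_0}$.

For side-type moves put $K=K_1$ and $\kappa=1$.

The *stretch move* picks one helper $j$ and proposes $x_i'=x_j+Z(x_i-x_j)$. Here $Z$ has density proportional to $z^{-1/2}$ between $(1+\beta d^{-1/2})^{-1}$ and $1+\beta d^{-1/2}$. The acceptance probability is $\min\{1,Z^{d-1}\pi(x_i')/\pi(x_i)\}$. For this move put $\kappa=3$, and let $K$ be random walk Metropolis for $\mathcal N(0,1)$ with increments uniform on $[-\sqrt3\beta,\sqrt3\beta]$.

Each move has two constants, defined in $L^2(\mathcal N(0,1))$ by
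$$
a=\langle z,(I-K)z\rangle,\qquad b=\langle z,(I-K)^{-1}z\rangle^{-1}.
$$
We have $0<b\le a$, with equality when $z$ is an eigenfunction of $K$. Thus $a=b=1-\cos T$ for the Hamiltonian side move and $a=b=1$ for the Gibbs side move. The limiting ESJD computed in [5] is $J=2a$ for the side move and $J=4a/3$ for the stretch move.

### 2.3. Evaluation criterion

We consider two ensemble averages, indexed by their degree $q$:
$$
f=N^{-1/2}\sum_i x_{i1}\quad(q=1),\qquad f=N^{-1/2}\sum_i x_{i1}x_{i2}\quad(q=2).
$$
Let $R_d(t)$ be the autocorrelation of $f$ at a lag of $t$ sweeps. Lags are multiples of $t_0$, where $t_0=1/N$ in the serial scheme and $t_0=1$ in the parallel scheme. For $s>0$, the discounted autocorrelation time is
$$
\tau(s)=t_0\sum_{t\in t_0\mathbb Z}e^{-s|t|/d}R_d(t).
$$
The discount plays the role of the window used in practice. For the serial scheme, which is reversible, $\tau=\lim_{s\downarrow0}\tau(s)$ is the usual integrated autocorrelation time.

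## 3. Analysis of High Dimensional Scaling

### 3.1. A common limit

A *word of level* $m$ is a string $w=c_0\cdots c_m$ of group labels. Each letter has a left and a right *slot*, except that the last letter has no right slot when $q=1$. So there are $2m+q$ slots. If the slot $p$ belongs to a letter $c$, let $w+p$ be the word obtained by inserting $\bar c$ there.

For finitely supported functions $u$ on words, define a symmetric operator $\mathbb H$ by
$$
\langle u,\mathbb Hu\rangle=\sum_{w,p}\big(u_w+\sqrt\rho\,u_{w+p}\big)^2. \tag{3.1}
$$
It is essentially self-adjoint on $\ell^2$ (Appendix C). Let $u^0$ be the positive unit vector that is constant on the one-letter words and zero elsewhere. Set
$$
R(t)=\langle u^0,e^{-t\mathbb H}u^0\rangle,\qquad \mathcal R=\int_0^\infty R(t)\,dt .
$$
These depend on $\rho$, $q$ and the scheme, but not on the move. Informally, each time derivative of $f$ brings in one more factor of an ensemble covariance, and a word records the groups that supply these factors.

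The following result is proved in Appendices A–C.

**Proposition 3.1.** *For either scheme, any of the moves above, and every $s>0$,*
$$
2\int_0^\infty e^{-st}R\Big(\frac{at}\kappa\Big)dt\le\liminf_{d\to\infty}\frac{\tau(s)}d\le\limsup_{d\to\infty}\frac{\tau(s)}d\le2\int_0^\infty e^{-st}R\Big(\frac{bt}\kappa\Big)dt .
$$
*For a side-type move with $a=b$, we also have $R_d(\lfloor td\rfloor)\to R(at)$ for every $t\ge0$.*

If $d\to\infty$ and then $s\downarrow0$, all limit points of $\tau(s)/d$ therefore lie in
$$
\big[\,2\kappa\mathcal R/a,\ \ 2\kappa\mathcal R/b\,\big]. \tag{3.2}
$$

The clock $a/\kappa$ is $J/2$ for the side move and $J/4$ for the stretch move. To see why, note that a stretch jump is a multiple of $x_i-x_j$, so half of its squared length is radial. The walker is confined to a thin shell, and its radial jumps cancel over a few sweeps. The ESJD counts them, but they do not accumulate.

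*Remark 3.2.* A side move with a uniform multiplier can be tuned to have the same kernel $K$ as the stretch move. Its ESJD is then $3/2$ times as large, as observed in [5]. Its constants $a/\kappa$ and $b/\kappa$ are exactly $3$ times as large.

### 3.2. Serial samplers

In the serial scheme the limit is explicit, and the discount can be removed. The proof is in Appendix D.

**Proposition 3.3.** *In the serial scheme, $\mathcal R=\infty$ for $\rho\ge1$. For $\rho<1$,*
$$
\mathcal R=\sum_{m\ge0}\frac{\rho^m}{2m+q}=
\begin{cases}\operatorname{artanh}(\sqrt\rho)/\sqrt\rho,&q=1,\\[2pt] -\log(1-\rho)/(2\rho),&q=2,\end{cases}
$$
*and for $q=2$ we have $R(t)=(1-\rho)/(e^{2(1-\rho)t}-\rho)$. Every move above satisfies*
$$\liminf_{d\to\infty}\tau/d\ge2\kappa\mathcal R/a,$$
*and every side-type move satisfies*
$$\limsup_{d\to\infty}\tau/d\le2\mathcal R/b .$$

For the mean, the factor is $1.246$ at $N=2d$ and $1.035$ at $N=10d$. Freezing the ensemble covariance would suggest the much larger factor $1/(1-\rho)$, the inverse moment of the Marchenko–Pastur law. The true divergence at $\rho=1$ is only logarithmic.

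### 3.3. Parallel samplers

Here $\rho=\lim 2d/N$. The following bounds are proved in Appendix E.

**Proposition 3.4.** *In the parallel scheme with $q=1$,*
$$
1+\frac\rho3+\frac{\rho^2}{15}+\sum_{m\ge3}\frac{(\rho/2)^m}{2m+1}\ \le\ \mathcal R\ \le\ 1+\frac\rho3+\frac43\sum_{m\ge2}\frac{m+3}{(m+1)^2}\Big(\frac\rho2\Big)^m .
$$
*In particular $\mathcal R<\infty$ if and only if $\rho<2$. At $\rho=1$ we have $1.429<\mathcal R<1.5$.*

So the factor stays finite through $N=2d$, where the covariance of each half becomes singular. Splitting the ensemble does have a cost. For large $N/d$ the excess $\mathcal R-1$ is twice its serial value. At $N=2d$ the factor is between $14\%$ and $21\%$ above the serial one.

## 4. Comparison with Numerical Experiments

The Gaussian experiment in [5, Table 1] uses the parallel scheme with $d=128$, $N=256$ and $q=1$. We compare it with the left end of (3.2), using Proposition 3.4 and the values $J=0.744$ and $J=0.584$ from [5]. The reported times are multiplied by $10$ to undo the thinning. We ran no new simulations.

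| Move | $a/\kappa$ | ESJD heuristic $4d/J$ | $2\kappa d\,\mathcal R/a$ | Reported |
|---|---|---|---|---|
| Side | 0.372 | 688 | 983–1032 | 1000 |
| Hamiltonian side, $T=1$ | 0.460 | 557 | 796–835 | 898 and 732 |
| Stretch | 0.146 | 877 | 2506–2630 | 2044 |

The two Hamiltonian entries come from ten and two leapfrog steps, while our value is for exact integration.

For the Metropolis moves, $2/b-1$ is the autocorrelation time of $z$ under $K$. Numerical efficiencies of these kernels at nearly the same step sizes [18] indicate that $a$ exceeds $b$ by about one percent or less. This is a numerical observation, and no proof uses it.

With $10^6$ sweeps and a window of $5\tau$, an estimate of $\tau$ has relative standard error about $(20\tau/10^6)^{1/2}$ [16]. This is roughly $14\%$ for the side-type moves and $22\%$ for the stretch move. All four measurements are within about one standard error of our values, although they are too noisy to confirm the constants precisely.

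## 5. Discussions and Conclusions

For the Gaussian observables studied here, the autocorrelation time separates into a clock that depends on the move and a factor that depends on the ensemble. The separation is exact for the Gibbs and exactly integrated Hamiltonian side moves. For the Metropolis moves it holds up to the ratio $a/b$, and we do not claim that either end of (3.2) is attained.

Our upper bounds for the stretch move and for the parallel scheme let $d\to\infty$ before removing the discount. Exchanging these limits remains open. It would also be useful to treat the Hamiltonian walk move of [5], where the ensemble covariance changes by order one in each sweep.

## Appendix A. Estimates for a Single Update

Norms and adjoints refer to $L^2(\pi^N)$. For random variables, $O(\cdot)$ and $o(\cdot)$ mean bounds in every fixed $L^p$, $p<\infty$. For polynomials of bounded degree it suffices to check $p=2$, by Gaussian hypercontractivity.

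An *update* of walker $i$ is $e=(i,j,k)$ with $v_e=(x_j-x_k)/\sqrt2$ for side-type moves, or $e=(i,j)$ with $v_e=x_i-x_j$ for the stretch move. It moves $x_i$ within a *fibre*, which is a line parallel to $v_e$ or a ray from $x_j$, respectively. A bar denotes conditional expectation given the fibre and the other walkers. Let $I-A_e$ be the Markov operator of the update, and put
$$
S_e=v_e\cdot\nabla_i,\qquad \zeta_e=\frac{v_e\cdot x_i-\operatorname{div}_i v_e}{\sqrt{\kappa d}} .
$$
For a polynomial $\phi$, the function $S_e^*\phi=\sqrt{\kappa d}\,\zeta_e\phi-S_e\phi$ has mean zero on each fibre. We have
$$
\zeta_e=O(1),\qquad S_e\zeta_e=\sqrt{\kappa d}\,(1+o(1)), \tag{A.1}
$$
since $\sqrt{\kappa d}\,S_e\zeta_e$ equals $|v_e|^2$ or $(x_i-x_j)\cdot(2x_i-x_j)$.

The law on each fibre is $1$-strongly log-concave in arc length. Its Poincaré inequality gives
$$
\|h-\bar h\|\le\big\|S_eh/|v_e|\big\|\le Cd^{-1/2}\|S_eh\|_{L^4}. \tag{A.2}
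$$

Call a line *typical* if $|\ell-1|\le d^{-1/4}$. Call a ray *typical* if $\lambda=-x_j\cdot v_e/|v_e|$ satisfies $|\lambda/\sqrt d-2^{-1/2}|\le d^{-1/4}$. By chi-square concentration, a fibre is atypical with probability $O(e^{-c\sqrt d})$.

**Lemma A.1.** *There is $\gamma_0>0$ such that, for large $d$ and on every typical fibre, $I-A_e$ has norm at most $1-\gamma_0$ on functions of mean zero. Uniformly over typical fibres,*
$$\overline{\zeta_eA_e\zeta_e}\to a,\qquad \overline{\zeta_eA_e^{-1}\zeta_e}\to1/b .$$

*Proof.* For side-type moves $\zeta_e=\ell z$, and the lemma follows from (K1).

On a ray, $r=|v_e|$ has density proportional to $r^{d-1}e^{-r^2/2+\lambda r}$. Moreover
$$
\sqrt{3d}\,\zeta_e=r^2-\lambda r-d=(r-r_0)(r+d/r_0),
$$
where the positive root satisfies $r_0\sim\sqrt{2d}$ on typical rays. Put $y=\sqrt{3d}\log(r/r_0)$, and let $\varpi$ be its density. Then $(\log\varpi)'=-\zeta_e$, and $\zeta_e\to y$ locally uniformly. Also $\zeta_e$ has the sign of $y$, and
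$$
\sqrt{d/3}\,\big|e^{y/\sqrt{3d}}-1\big|\le|\zeta_e|\le C|y|e^{2|y|/\sqrt{3d}} .
$$
In particular $|\zeta_e|\ge1$ for $|y|\ge4$ and large $d$. So $\varpi$ converges to the standard normal density with uniform exponential tails, and $\zeta_e$ has uniformly bounded moments.

The proposed increment $\sqrt{3d}\log Z$ is bounded by $\sqrt3\beta$. It converges in total variation to $\xi\sim\mathrm{Unif}[-\sqrt3\beta,\sqrt3\beta]$. The acceptance ratio is $Z^{-1}\varpi(y')/\varpi(y)$. Hence each autocovariance of $\zeta_e$ converges to the corresponding autocovariance of $z$ under $K$.

For $|y|\ge4+2\beta$, inward steps are accepted, and an outward step of size $t$ is accepted with probability at most $e^{-t/2}$. So on this region $V=e^{|y|/4}$ satisfies
$$
(I-A_e)V\le\Big(1-\tfrac12\mathbb E\big(1-e^{-|\xi|/4}\big)^2+o(1)\Big)V,
$$
and $(I-A_e)V$ is uniformly bounded elsewhere. On each bounded interval, a fixed power of the kernel has a uniform minorization.

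Harris' theorem [10] turns this drift and minorization into geometric convergence in total variation, at a rate depending only on their constants. By reversibility and the spectral theorem, the rate bounds the $L^2$ norm on functions of mean zero. This gives $\gamma_0$, and it allows us to sum the autocovariances. ∎

**Verification of (K1) and (K2).** The Gibbs case is immediate. The Hamiltonian kernel has the Hermite polynomials as eigenfunctions, with eigenvalues $\cos^m(\ell T)$. Thus $\gamma(\ell)=1-|\cos\ell T|$, and both conditions follow.

Random walk Metropolis for $\mathcal N(0,1)$ with increments $\mathcal N(0,\sigma^2)$ is a positive operator, with gap at least $c\sigma^2$ for $\sigma\le1$ [3]. For $\sigma\ge1$ its proposal density is at least $1/\sigma$ times the density for $\sigma=1$. Hence $\gamma(\ell)\ge c\min(\ell^2,\ell^{-1})$, which gives (K2). The proposals are continuous in total variation, uniformly in the starting point. This gives norm continuity on $L^\infty$, then on $L^1$ by reversibility, and on $L^2$ by interpolation.

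## Appendix B. Path Polynomials

Let $m_i$ be the mean of the helpers of $i$, and put
$$
C_i=\frac1{n-1}\sum_{j\in\mathcal H_i}(x_j-m_i)(x_j-m_i)^T,\qquad H_i=\nabla_i^*C_i\nabla_i,\qquad H=\sum_iH_i .
$$
We show that $H$ acts like $\mathbb H$ on suitable polynomials.

Identify Hermite monomials in the variables $x_{i\mu}$ with bipartite multigraphs between walkers $i$ and coordinates $\mu$. They are orthogonal, and in bounded degree their norms lie between $1$ and a constant. The operator $\partial^*_{i\mu}=x_{i\mu}-\partial_{i\mu}$ adds an edge, and $\partial_{i\mu}$ removes one. We have
$$
x_j\cdot\nabla_i=E_{ij}+\Delta_{ij},\qquad E_{ij}=\sum_\mu\partial_{j\mu}^*\partial_{i\mu},\qquad\Delta_{ij}=\sum_\mu\partial_{j\mu}\partial_{i\mu}.
$$
Let $\mathsf Gh$ be the array $(n^{-1/2}x_j\cdot\nabla_ih)$ indexed by pairs $(i,j)$ with $j\in\mathcal H_i$. Let $\Pi$ subtract from an array its average over $j$. Then $H=\frac n{n-1}\mathsf G^*\Pi\mathsf G$.

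On polynomials of degree at most $D$,
$$
\|E_{ij}\|\le D,\quad\|\Delta_{ij}\|\le D\sqrt d,\quad\sum_i\|E_{ii}h\|^2\le D^2\|h\|^2,\quad\|\mathsf G\|\le C_D. \tag{B.1}
$$
Indeed, on the Hermite space of degree $m$, viewed as symmetric tensors, $E_{ij}$ is a sum of $m$ operators of norm one. The second bound is Cauchy–Schwarz in $\mu$. The third holds because $E_{ii}$ counts the edges at $i$. The last follows from $|\mathsf Gh|^2\le n^{-1}\|(x_{i\mu})\|_{\rm op}^2|\nabla h|^2$ and hypercontractivity. By duality, $\mathsf G^*$ is also bounded in bounded degree.

A *path of type* $w=c_0\cdots c_m$ is a graph
$$
1-i_0-\mu_1-i_1-\cdots-\mu_m-i_m,
$$
with a further edge from $i_m$ to coordinate $2$ when $q=2$. The walkers are distinct, $i_l$ belongs to group $c_l$, and the coordinates $\mu_l\ge3$ are distinct. The edges correspond to the slots of $w$.

Let $W_w$ be the sum of these monomials divided by $(n^{m+1}d^m)^{1/2}$, and write $W(u)=\sum_wu_wW_w$. The $W_w$ are orthogonal, their norms tend to $1$, and $f=W(u^0)+o(1)$.

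**Lemma B.1.** *For finitely supported $u$, we have $HW(u)=W(\mathbb Hu)+o(1)$.*

*Proof.* A *broken path* of type $(w,p)$ is obtained from a path of type $w$ by replacing the edge $\{i,\mu\}$ in slot $p$ with $\{j,\mu\}$, where $j\in\mathcal H_i$ is not on the path. Let $Y_{w,p}(i,j)$ be the sum of those with marks $(i,j)$, divided by $(n^{m+2}d^m)^{1/2}$. The array $Y_{w,p}$ has norm $1+o(1)$. We claim that, up to $o(1)$ in norm,
$$
\mathsf GW_w=\sum_pY_{w,p}+\sqrt\rho\sum_{(w',p):\,w'+p=w}Y_{w',p}+B_w, \tag{B.2}
$$
$$
\Pi Y_{w,p}=Y_{w,p},\qquad \mathsf G^*Y_{w,p}=W_w+\sqrt\rho\,W_{w+p}. \tag{B.3}
$$
Here $B_w$ is an array of multilinear polynomials that has bounded norm and does not depend on $j$.

For (B.2), the operator $E_{ij}$ moves an edge from $i$ to $j$. The terms with $j$ off the path give the first sum. There are $O(n^{m+1}d^m)$ terms with $j$ on the path, and each marked monomial arises $O(1)$ times. So they have squared norm $O(1/n)$.

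The operator $\Delta_{ij}$ deletes the coordinate between consecutive walkers $i$ and $j$. Each resulting marked monomial arises from $d-O(1)$ paths, so its coefficient is
$$
(d-O(1))\,n^{-1/2}(n^{m+1}d^m)^{-1/2}\sim\sqrt\rho\,(n^{m+1}d^{m-1})^{-1/2}.
$$
If $j$ has another edge, the result is a broken path of a type $(w',p)$ with $w'+p=w$, and all such broken paths arise. Otherwise $q=1$ and $j$ was the last walker. The result is then a path ending at $i$ and avoiding $j$. Dropping the condition that it avoid $j$ costs $O(1/n)$ in squared norm and gives $B_w$.

For (B.3), fix $i$. A monomial occurs in $Y_{w,p}(i,j)$ for at most two values of $j$, since $j$ must have degree one. Hence $\|(I-\Pi)Y_{w,p}\|^2=O(1/n)$.

Next, $E_{ij}^*=E_{ji}$ repairs the broken path. Each path arises from $n-O(1)$ choices of $j$, which gives $W_w$. The operator $\Delta_{ij}^*$ joins $i$ and $j$ through a coordinate. An unused coordinate $\mu\ge3$ gives each path of type $w+p$ once, and so contributes $\sqrt{d/n}\,W_{w+p}$. The remaining $O(1)$ coordinates give each monomial $O(1)$ times, with total squared norm $O(1/n)$.

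Since $\Pi B_w=0$, these identities give
$$
HW(u)=\sum_{w,p}(u_w+\sqrt\rho\,u_{w+p})(W_w+\sqrt\rho\,W_{w+p})+o(1).
$$
By (3.1), the sum is $W(\mathbb Hu)$. ∎

Fix $g=W(u)$. Define $\phi_e=S_eg$ for side-type moves, and $\phi_e=-\frac n{n-1}(x_j-m_i)\cdot\nabla_ig$ for the stretch move. Write $\operatorname{avg}_e$ for the average over the updates of walker $i$. In both cases $\operatorname{avg}_ev_e\phi_e=C_i\nabla_ig$, and
$$
H_ig=\operatorname{avg}_eS_e^*\phi_e,\qquad\operatorname{avg}_e\|\phi_e\|^2=(1+o(1))\langle g,H_ig\rangle. \tag{B.4}
$$

**Lemma B.2.**

1. *$\phi_e=O(d^{-1/2})$ and $S_e\phi_e=o(1)$.*
2. *There is a polynomial $\tilde g=g+o(1)$ of bounded degree with $S_e\tilde g=\phi_e+o(d^{-1/2})$ for all $e$.*
3. *Let $e,e'$ update the same walker using disjoint helpers. Let $\eta_e,\eta_{e'}=O(1)$ depend only on the inner products of the walkers in $e$ and $e'$, respectively. Then $\mathbb E[\phi_e\eta_e\phi_{e'}\eta_{e'}]=o(1/d)$.*

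*Proof.* By (B.2), (B.3) and permutation symmetry within groups,
$$
x_j\cdot\nabla_ig=\Theta_{ij}+B_i+o(d^{-1/2}),\qquad\operatorname{avg}_j\Theta_{ij}=o(d^{-1/2}).
$$
Here $\Theta_{ij}$ is a combination of broken paths with marks $(i,j)$, $B_i$ is multilinear, and both are $O(d^{-1/2})$. Up to $o(d^{-1/2})$, therefore, $\phi_e$ equals $(\Theta_{ij}-\Theta_{ik})/\sqrt2$ or $-\Theta_{ij}$. With the same accuracy we may *prune* $\Theta_{ij}$, by deleting the monomials that involve any of a bounded number of specified walkers other than $i,j$.

(1) In a broken path, $i$ and $j$ share no coordinate. After pruning, the main term of $\phi_e$ is thus annihilated by $\Delta_{ii}$ and by $\Delta_{il}$ for each helper $l$ of $e$. By (B.1), $S_e$ maps it to $O(d^{-1/2})$ and maps the error to $o(1)$.

(2) For side-type moves take $\tilde g=g$. For the stretch move we remove the radial derivative with a corrector. Put
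$$
\psi_l=E_{ll}g-B_l,\qquad\chi=\frac1{2d}\sum_l\Delta_{ll}^*\psi_l,\qquad\tilde g=g-\chi .
$$
The $\psi_l$ are multilinear and $O(d^{-1/2})$, and $S_eg=\psi_i+\phi_e+o(d^{-1/2})$. The relation $[\Delta_{ii},\Delta_{ll}^*]=\delta_{il}(2d+4E_{ii})$ gives
$$
\Delta_{ii}\chi=\Big(1+\frac2dE_{ii}\Big)\psi_i,\qquad\|\chi\|^2=\frac1{2d}\sum_l\langle\psi_l,\Delta_{ll}\chi\rangle=O(1/d).
$$
By (B.1) and symmetry, $E_{ii}\chi$ and $x_j\cdot\nabla_i\chi$ are $O(1/d)$. Hence $S_e\chi=\psi_i+O(1/d)$, as required.

(3) Prune with respect to all helpers of $e$ and $e'$. Then $\Theta_{ij}=\vartheta\cdot x_j$, and neither $\vartheta$ nor the pruned $\phi_{e'}\eta_{e'}$ depends on the helpers of $e$. Integrate over those helpers. By rotation invariance, $x_j\eta_e$ integrates to $O(1)\,x_i/|x_i|$. Also $\vartheta\cdot x_i=E_{ji}\Theta_{ij}=O(d^{-1/2})$. So $\Theta_{ij}\eta_e$ integrates to $O(1/d)$, and the same holds for $\Theta_{ik}\eta_e$. The pruned expectation is therefore $O(d^{-3/2})$. ∎

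## Appendix C. Proof for the Common Limit

We prove Proposition 3.1. If $u$ is supported on levels at most $m$, then $\mathbb Hu$ is supported on levels at most $m+1$, and $|\mathbb Hu|\le C(m+1)|u|$. So finitely supported vectors are analytic vectors, and Nelson's theorem shows that $\mathbb H$ is essentially self-adjoint on them.

For a nonnegative operator $M$, write
$$
[h]_M=\sup_\varphi\big(2\langle h,\varphi\rangle-\langle\varphi,M\varphi\rangle\big)=\langle h,M^{-1}h\rangle\in[0,\infty].
$$
Its square root satisfies the triangle inequality, and the supremum formula gives
$$
\Big[\sum_lh_l\Big]_{\sum_lM_l}\le\sum_l[h_l]_{M_l}. \tag{C.1}
$$

Fix $s>0$. In this appendix we replace the update on atypical fibres by exact resampling. The two stationary chains can be coupled for $d^2$ sweeps outside an event of probability $O(d^3e^{-c\sqrt d})$. So $\tau(s)$ changes by $o(1)$, and the gap $\gamma_0$ now holds on every fibre.

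Put $A_i=\operatorname{avg}_eA_e$, $L_i=dA_i$ and $L=\sum_iL_i$. A superscript $(c)$ restricts a sum to group $c$.

### C.1. Comparison of $L$ with $H$

We claim that
$$
\langle\tilde g,L^{(c)}\tilde g\rangle=\frac a\kappa\langle g,H^{(c)}g\rangle+o(1),\qquad\|A_i\tilde g\|=o(1/d), \tag{C.2}
$$
$$
[H^{(c)}g]_{L^{(c)}}\le\frac\kappa b\langle g,H^{(c)}g\rangle+o(1). \tag{C.3}
$$

By Lemma B.2(1), (A.2) and interpolation, $\phi_e-\bar\phi_e=o(d^{-1/2})$. By Lemma B.2 and (A.1), the polynomial $h=\tilde g-\phi_e\zeta_e/\sqrt{\kappa d}$ satisfies $S_eh=o(d^{-1/2})$. So (A.2) gives
$$
\big\|\tilde g-\bar h-\bar\phi_e\zeta_e/\sqrt{\kappa d}\big\|=o(1/d).
$$
Lemma A.1 then yields
$$\langle\tilde g,A_e\tilde g\rangle=\frac a{\kappa d}\|\phi_e\|^2+o(d^{-2}),$$
where atypical fibres are negligible by Hölder's inequality. Summing and using (B.4) proves the first part of (C.2).

The same expansion gives $A_e\tilde g=\phi_e\eta_e/\sqrt{\kappa d}$ up to $o(1/d)$ in $L^2$, with $\eta_e=A_e\zeta_e$. A fraction $O(1/d)$ of the pairs $e,e'$ share a helper. Lemma B.2(3) handles the other pairs and proves the second part of (C.2).

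Finally, $S_e^*\phi_e=\sqrt{\kappa d}\,\bar\phi_e\zeta_e+o(1)$, and the error has mean zero on fibres. By Lemma A.1,
$$[S_e^*\phi_e]_{A_e}=\kappa d\|\phi_e\|^2/b+o(1).$$
By (B.4) and (C.1), $[H_ig]_{L_i}\le d^{-1}\operatorname{avg}_e[S_e^*\phi_e]_{A_e}$. Summing over the group proves (C.3).

### C.2. Reduction to a self-adjoint problem

Let $s'$ be $s$ divided by the number of groups. We construct operators $M^{(c)}$, with sum $M\succeq s/2$, such that
$$
\tau(s)/(2d)=[f]_M+o(1), \tag{C.4}
$$
$$
M^{(c)}\preceq s'+L^{(c)}+Cd\sum_{i\text{ in group }c}A_i^2,\qquad (M^{(c)})^{-1}\preceq(1+o(1))(s'+L^{(c)})^{-1}+\frac Cd. \tag{C.5}
$$

In the serial scheme one step is $P=I-L/(Nd)$. With $\theta=e^{-s/(Nd)}$ we have $N\tau(s)=2\langle f,(I-\theta P)^{-1}f\rangle-1$. Take $M=Nd(I-\theta P)$, which lies between $\theta(s+L)$ and $s+L$.

In the parallel scheme, the $A_i$ within a group commute and have spectrum in $[0,2-\gamma_0]$. Put
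$$
P_c=\prod_{i\text{ in group }c}(I-A_i),\qquad\theta=e^{-s/(2d)},\qquad\Gamma(x)=\frac{1-x}{1+x},\qquad M^{(c)}=2d\,\Gamma(\theta P_c).
$$
On $(-1,1]$ we have $\Gamma(xy)\le\Gamma(x)+\Gamma(y)$. Also $2\Gamma(1-x)=x+x^2/(2-x)$. These give the first bound in (C.5). On the joint spectrum,
$$\theta P_c\le\max\{1-\gamma_0,\ e^{-(s'+L^{(c)})/d}\}.$$
Together with $1/\Gamma(e^{-x})\le1+2/x$, this gives the second bound.

To prove (C.4), solve $U_0=f+\theta P_0U_1$ and $U_1=f+\theta P_1U_0$. Then
$$U_0=(I-\theta^2P_0P_1)^{-1}(f+\theta P_0f),$$
and similarly for $U_1$. Since $(I-P_c)^2\preceq2(I-P_c)\preceq2L^{(c)}/d$, (C.2) with $u=u^0$ gives $\|f-P_cf\|\to0$. Hence $\langle f,U_c\rangle=\tau(s)+o(d)$.

With $U=(U_0+U_1)/2$, the two equations can be written as
$$
(-1)^c\,\frac{U_0-U_1}2=\frac f2-\Gamma(\theta P_c)\Big(U-\frac f2\Big),\qquad c=0,1.
$$
Adding them gives $U=f/2+2dM^{-1}f$, which proves (C.4).

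### C.3. The two bounds

Use $\tilde g$ as a test function in $[f]_M$. By (C.2), (C.5) and Lemma B.1,
$$
\liminf\,[f]_M\ge2\langle u^0,u\rangle-\langle u,(s+\tfrac a\kappa\mathbb H)u\rangle .
$$
The supremum over finitely supported $u$ is $\int_0^\infty e^{-st}R(at/\kappa)\,dt$. This is the lower bound.

For the upper bound let $b'=b/\kappa$. By essential self-adjointness, choose a finitely supported $u$ with $|(s+b'\mathbb H)u-u^0|\le\epsilon$. The functions $h_c=s'g+b'H^{(c)}g$ have bounded norm by (B.1). By (C.1), (C.3) and (C.5),
$$
\Big[\sum_ch_c\Big]_M\le\sum_c\big(s'\|g\|^2+b'\langle g,H^{(c)}g\rangle\big)+o(1)\longrightarrow\langle u,(s+b'\mathbb H)u\rangle .
$$
Lemma B.1 gives $\|f-\sum_ch_c\|\le\epsilon+o(1)$, and $M\succeq s/2$. Letting $\epsilon\downarrow0$, we get $\limsup\,[f]_M\le\langle u^0,(s+b'\mathbb H)^{-1}u^0\rangle$. This is the upper bound.

### C.4. Convergence of the autocorrelation function

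Write $R_d(t)=\int e^{\mathrm i\omega t/d}\,\nu_d(d\omega)$, where $\nu_d$ is a symmetric probability measure on $[-\pi d/t_0,\pi d/t_0]$. Poisson summation gives
$$
\frac{\tau(s)}d=\int\frac{2s}{s^2+\omega^2}\,\nu_d(d\omega)+o(1).
$$
For a side-type move with $a=b$, this converges for every $s>0$ to the same integral for the probability measure $\nu$ with characteristic function $R(a|t|)$. The continuity theorem for Stieltjes transforms, applied to $\omega^2$, shows that $\nu_d\to\nu$ weakly. So the characteristic functions converge locally uniformly. ∎

## Appendix D. Proof for the Serial Samplers

We prove Proposition 3.3, working with the unmodified updates.

### D.1. The limit and the lower bound

In either scheme, substituting $u_w=(-\sqrt\rho)^{-m}y_w$ at level $m$ turns (3.1) into
$$\sum_{w,p}\rho^{-m}(y_w-y_{w+p})^2 .$$
This is the energy of a network in which each slot at level $m$ is an edge of resistance $\rho^m$. By the Dirichlet principle [14], $\mathcal R=\sup_u(2\langle u^0,u\rangle-\langle u,\mathbb Hu\rangle)$ is, in the serial scheme, the effective resistance from level $0$ to infinity. There is one word per level, so $\mathcal R=\sum_m\rho^m/(2m+q)$.

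The same substitution shows that $R(t)$ is the probability that a birth and death chain started at $0$ is at $0$ at time $t$. For $q=2$ its birth and death rates are $2m+2$ and $2\rho m$. The forward equations are solved by a geometric law whose mean $\bar m$ satisfies $\bar m'=2+2(1-\rho)\bar m$ and $\bar m(0)=0$. Then $R=1/(1+\bar m)$ is the stated formula.

The spectral theorem gives $\tau=2d[f]_L-1/N$. Since $Nd(I-\theta P)\succeq\theta L$, we have $\liminf\tau/d\ge\liminf\tau(s)/d$ for every $s>0$. Proposition 3.1 gives the lower bound.

For the upper bound, consider a side-type move with $\rho<1$.

### D.2. A bound for remainders

Put $\tilde C_i=\operatorname{avg}_e\gamma(\ell)\ell^{-2}v_ev_e^T$ and $\Lambda_i=\|\tilde C_i^{-1}\|_{\rm op}$. Let $\mathcal E$ be an event determined by the helpers of $i$, and let $\Phi$ be a polynomial vector field of degree less than $D$. Then
$$
[1_{\mathcal E}\nabla_i^*\Phi]_{L_i}\le D\,\mathbb E\big[1_{\mathcal E}\Lambda_i|\Phi|^2\big]. \tag{D.1}
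$$
To see this, write
$$\nabla_i^*\Phi=\operatorname{avg}_e\gamma(\ell)\ell^{-2}S_e^*(v_e\cdot\tilde C_i^{-1}\Phi).$$
On a line, $A_e\succeq\gamma(\ell)$ on functions of mean zero, and $\overline{(S_e^*\phi)^2}\le Dd\ell^2\,\overline{\phi^2}$ when $\deg\phi<D$. So (C.1) bounds the left side of (D.1) by $D\,\mathbb E[1_{\mathcal E}\Phi^T\tilde C_i^{-1}\Phi]$.

Let $\mathcal G_i$ be the event that all pairs of helpers of $i$ give typical lines and that $\Lambda_i\le\Lambda$. The matrix $(n-1)C_i$ is Wishart with $n-1$ degrees of freedom. The square root of its least eigenvalue exceeds $\sqrt{n-1}-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [6]. So for a large constant $\Lambda$ we have $\mathbb P(\mathcal G_i^c)=O(e^{-c\sqrt d})$.

We also need
$$\mathbb E\Lambda_i^4\le d^C. \tag{D.2}$$
Given $x_j$, the lengths $\ell$ of the pairs $(j,k)$ are independent, with densities at most $2d$. Indeed, the divergence theorem on the exterior of a ball bounds the integral of $\pi$ over any sphere by $\int|\nabla\pi|\le\sqrt d$.

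For $\epsilon\le1$ put $r=\epsilon^{-1/(2C_0^2)}$. Call a pair *bad* if $\ell\le r$ and $\gamma(\ell)<\epsilon$. By (K2) this has conditional probability at most $2C_0d\,\epsilon^{1/(2C_0)}$. Fix a large integer $m$. By a union bound and the bounded moments of $\ell$, outside an event of probability $d^C\epsilon^{20}$ all lengths are at most $r$ and each helper is in fewer than $m$ bad pairs.

The graph of bad pairs then has Laplacian of norm at most $2m\le n/2$. The complete graph has Laplacian $n$ on vectors of mean zero. Since $r^2\le1/\epsilon$, we obtain $\tilde C_i\succeq\frac12\epsilon^2C_i$. Thus $\Lambda_i/\|C_i^{-1}\|_{\rm op}$ has eighth moment at most $d^C$. Each diagonal entry of $C_i^{-1}$ has the law of $(n-1)/\chi^2_{n-d}$, so the same is true of $\|C_i^{-1}\|_{\rm op}\le\operatorname{tr}C_i^{-1}$. This proves (D.2).

### D.3. The upper bound

Fix $m_0$. Define $u$ by $u_m=0$ for $m>m_0$ and
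$$u_m+\sqrt\rho\,u_{m+1}=\frac{(-\sqrt\rho)^m}{2m+q}\qquad(0\le m\le m_0).$$
Then $\langle u,\mathbb Hu\rangle\le\mathcal R$, and a telescoping sum gives $|u^0-\mathbb Hu|^2=\rho^{m_0+1}$. With $g=W(u)$ and $h=f-Hg$, split
$$
f=\sum_i1_{\mathcal G_i}H_ig+\sum_i1_{\mathcal G_i^c}H_ig+h .
$$
The first sum uses only typical lines. The proof of (C.3) bounds its $[\,\cdot\,]_L$ by $\mathcal R/b+o(1)$. For the second sum, (D.1) with $\Phi=C_i\nabla_ig$, (D.2) and Hölder's inequality give $o(1)$.

The polynomial $h$ has mean zero and degree at most $D=2m_0+4$. By Lemma B.1, $\|h\|^2\to\rho^{m_0+1}$. Put $\Phi_i=\nabla_i(\nabla^*\nabla)^{-1}h$. Then $h=\sum_i\nabla_i^*\Phi_i$ and $\sum_i\|\Phi_i\|^2\le\|h\|^2$. Applying (D.1) and splitting the expectation over $\mathcal G_i$ and its complement gives
$$
\limsup\,[h]_L\le(2m_0+4)\Lambda\rho^{m_0+1}.
$$
Letting $m_0\to\infty$, we conclude that $\limsup\,[f]_L\le\mathcal R/b$. ∎

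## Appendix E. Proof for the Parallel Samplers

We prove Proposition 3.4. For $q=1$, insertions do not change the last letter. The network of Section D.1 therefore consists of two isomorphic parts, and $\mathcal R$ is the effective resistance from the word $0$ to infinity among the words ending in $0$.

**Lower bound.** Short each level $m\ge3$ to a point. There are $2^m(2m+1)$ edges from level $m$ to level $m+1$, which gives the infinite sum. The word $0$ has one edge, to $10$. The word $10$ has one edge to each of $100$, $010$ and $110$, and each of these has five edges to level $3$.

The word $00$ is joined only to $100$ and $010$, and $000$ is joined only to level $3$. So the current splits equally among the three children of $10$, and none passes through $00$ or $000$. The resistance up to level $3$ is $1+\rho/3+\rho^2/15$.

**Upper bound.** By Thomson's principle [14], $\mathcal R$ is at most the energy of any unit flow to infinity. Start the flow as above, at a cost of $1+\rho/3$ up to level $2$. From a word of level $m\ge2$, continue by inserting a fair bit to the left of a uniformly chosen letter.

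In a nonconstant word, every such insertion follows an edge of the network. The number $k(w,w')$ of parallel edges from $w$ to the result $w'$ is the number of opposite letters bordering the run that contains the new letter. It equals $2$, except that it equals $1$ when the new letter starts a new first run, lengthens the first run, or lengthens the last run. Split the flow equally among parallel edges.

Let $p_m$ be the law of the word at level $m$, and let $j(w,w')$ count the insertions that turn $w$ into $w'$. The energy between levels $m$ and $m+1$ is
$$
\mathcal I_m=\frac{\rho^m}{(2m+2)^2}\sum_wp_m(w)^2\sigma(w),\qquad\sigma(w)=\sum_{w'}\frac{j(w,w')^2}{k(w,w')},
$$
where we set $\sigma=0$ on constant words. Random insertion maps the uniform law to the uniform law, so $p_m\le\frac43\,2^{-m}$.

Two insertions have the same result exactly when they insert the same bit and all letters between them equal that bit. Under the uniform law, $\sum_{w'}j(w,w')^2$ therefore has mean
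$$2\sum_{l,l'=0}^m2^{-|l-l'|}\le6m .$$
The three results with $k=1$ contribute at most $1+\sum_{l\ge1}2^{-l}\big((l+1)^2+l^2\big)=18$ to this mean. Hence $\sigma$ has mean at most $3m+9$, and
$$
\mathcal I_m\le\frac{4(m+3)}{3(m+1)^2}\Big(\frac\rho2\Big)^m. \tag{E.1}
$$
This proves the upper bound.

**The case $\rho=1$.** The lower bound equals $1.4297\ldots$. For the upper bound we evaluate two levels exactly.

| $w$ | 100 | 010 | 110 | 1000 | 0100 | 0010 | 1100 | 1010 | 0110 | 1110 |
|---|---|---|---|---|---|---|---|---|---|---|
| $p_m(w)$ | 1/3 | 1/3 | 1/3 | 1/9 | 1/9 | 1/9 | 1/6 | 1/6 | 1/6 | 1/6 |
| $\sigma(w)$ | 9.5 | 8 | 11.5 | 15 | 11.5 | 13.5 | 15 | 10 | 11 | 19 |

Thus $\mathcal I_2=29/324<0.09$ and $\mathcal I_3=(40/81+55/36)/64<0.032$. By (E.1), $\sum_{m\ge4}\mathcal I_m<0.04$. Hence $\mathcal R<4/3+0.162<1.5$. ∎
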